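# A short proof of identifiability for finite mixtures of geometric skew normal distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of geometric skew normal (GSN) distributions are used to cluster data whose groups are skewed or multimodal. Redivo, Nguyen and Gupta showed that the univariate GSN family, with geometric parameter in $(0,1)$, and its finite mixtures are identifiable, by appealing to the theory of countably infinite mixtures. A short, self-contained proof is given that needs no such theory. Among finitely many distinct components, one of largest normal variance has a moment generating function with a complex pole that no other component shares, and this rules out any linear relation between the densities. The result is then extended to multivariate mixtures with positive definite covariance matrices, in which Gaussian components are also allowed. Throughout, mixtures have distinct components and positive weights, and are identified up to relabelling.

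**Keywords:** Identifiability; Finite mixtures; Geometric random sums; Moment generating function; Model-based clustering.

## 1 Introduction

In model-based clustering, each group in the data is represented by one component of a mixture. The fitted components can be interpreted only if the mixture density determines them, that is, if the model is identifiable. Teicher (1963) proved this for finite mixtures of normal distributions. Yakowitz and Spragins (1968) showed that, for any family, identifiability of finite mixtures amounts to linear independence of the family.

The question is more delicate when the components are themselves mixtures. The geometric skew normal (GSN) distribution of Kundu (2014, 2017) is a mixture of infinitely many normal distributions, and two different GSN densities can have infinitely many normal terms in common. Unrestricted normal mixtures are not identifiable (Teicher, 1960). The recent criteria of Nguyen and Nguyen (2026) concern compactly supported mixing measures, whereas that of a GSN distribution has unbounded support. Nevertheless, Redivo et al. (2020, Theorems 1 and 2) established that the univariate GSN family and its finite mixtures are identifiable. They rely on results of Yang and Wu (2014) on countably infinite mixtures. I know of no other proof for GSN mixtures.

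For other families, linear independence has been obtained in the complex plane. Fraiman et al. (2024, Theorem 3.3) treat distributions whose characteristic functions are entire and have no zeros, a class that excludes the GSN. The closest work in method is Shi (2026, Lemma 2.1 and Theorem 2.2), on multivariate logistic mixtures. Shi selects a component of extreme scale and, by an arithmetic choice of index, finds a complex zero of its denominator that no other component shares. The proof below follows the same plan, with moment generating functions in place of distribution functions. The additional ingredient is a lemma that handles quadratic exponents, those in the logistic case being linear.

This paper proves both theorems of Redivo et al. (2020) at full strength. The proof sums a geometric series, clears denominators, and substitutes one complex number. The normal terms inside a component never have to be separated, and no earlier identifiability theorem is used. Section 2 recalls the GSN distribution and its moment generating function. Section 3 states the results, including a multivariate extension, and Section 4 discusses the argument. The proofs are in the Appendix.

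## 2 The geometric skew normal distribution

Let $X_1,X_2,\ldots$ be independent Normal$(\mu,\sigma^2)$ variables. Let $N$ be independent of them, with $\Pr(N=n)=p(1-p)^{n-1}$ for $n\ge1$. The law of $X=X_1+\cdots+X_N$ is denoted by GSN$(\mu,\sigma^2,p)$. Its density is

$$
f_\theta(x)=\sum_{n=1}^\infty \frac{p(1-p)^{n-1}}{\sqrt{n\sigma^2}}\,
\phi\!\left(\frac{x-n\mu}{\sqrt{n\sigma^2}}\right),
\qquad \theta=(p,\mu,\sigma^2)\in\Theta=(0,1)\times\mathbb R\times(0,\infty),
$$

where $\phi$ is the standard normal density. Write $\mathcal F=\{f_\theta:\theta\in\Theta\}$.

It is convenient to record the three parameters as the coefficients of one real quadratic polynomial,

$$
P_\theta(s)=\tfrac12\sigma^2s^2+\mu s+\log(1-p).
$$

Distinct parameters give distinct polynomials. Since $P_\theta(0)<0$, we have $P_\theta(s)<0$ for all real $s$ near $0$. For such $s$, integrating the positive series term by term gives the moment generating function (Kundu, 2014) in the form

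$$
M_\theta(s)=\int_{\mathbb R} e^{sx}f_\theta(x)\,dx
=\frac{p}{1-p}\sum_{n=1}^\infty e^{nP_\theta(s)}
=\frac{p}{1-p}\cdot\frac{1}{e^{-P_\theta(s)}-1}. \tag{1}
$$

The last expression is meromorphic on $\mathbb C$, and its poles are the points where $P_\theta(s)\in2\pi i\mathbb Z$.

### 2.1 Multivariate GSN

If the summands are $d$-variate normal, with mean $\boldsymbol\mu$ and positive definite covariance matrix $\boldsymbol\Sigma$, the same construction gives a vector $\boldsymbol X$ with law $\mathrm{MGSN}_d(\boldsymbol\mu,\boldsymbol\Sigma,p)$ (Kundu, 2017). Let $\mathcal F_d$ be the family of these densities, indexed by $(p,\boldsymbol\mu,\boldsymbol\Sigma)$, where now $0<p\le1$. The value $p=1$ means that $N=1$, and gives the normal distribution. Projecting each summand shows that

$$
\boldsymbol u^T\boldsymbol X\sim \mathrm{GSN}(\boldsymbol u^T\boldsymbol\mu,\ \boldsymbol u^T\boldsymbol\Sigma\boldsymbol u,\ p)
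\qquad\text{for every }\boldsymbol u\in\mathbb R^d\setminus\{\boldsymbol 0\}. \tag{2}
$$

## 3 Mixtures of GSN distributions

### 3.1 GSN mixture model

A finite mixture of $\mathcal F$ is a density

$$
\sum_{j=1}^k w_jf_{\theta_j},\qquad k\ge1,\quad w_j>0,\quad \sum_{j=1}^k w_j=1,
$$

with $\theta_1,\ldots,\theta_k\in\Theta$ distinct. Relabelling the components never changes a mixture, so its parameter is taken, as usual, to be the mixing measure $G=\sum_jw_j\delta_{\theta_j}$. The number $k$ is not assumed to be known or bounded. Finite mixtures of $\mathcal F_d$ are defined in the same way.

### 3.2 Identifiability of GSN mixtures

The notion of identifiability is the one used by Redivo et al. (2020).

**Definition 1** (van der Vaart, 1998, Sec. 5.5). A parametrised family of densities is *identifiable* if the densities belonging to any two different parameter values differ at some point.

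The first two theorems are those of Redivo et al. (2020). The third is an extension to the multivariate model that they use for clustering, with its Gaussian limit included.

**Theorem 1.** *The family $\mathcal F$ is identifiable.*

**Theorem 2.** *Finite mixtures of $\mathcal F$ are identifiable. That is, the density determines the number of components and, up to relabelling, their weights and parameters.*

**Theorem 3.** *For every $d\ge1$, finite mixtures of $\mathcal F_d$ (where $0<p\le1$ and $\boldsymbol\Sigma$ is positive definite) are identifiable.*

The proofs, given in the Appendix, rest on finding a pole of (1) that belongs to only one component. An example shows why the pole must be chosen with some care. For $\theta=(\tfrac34,2,2)$ and $\theta'=(\tfrac12,1,1)$ we have $P_\theta=2P_{\theta'}$. Hence $M_\theta$ and $M_{\theta'}$ have the same real poles, and every complex pole of $M_{\theta'}$ is also a pole of $M_\theta$. However, the solutions of $P_\theta(s)=2\pi i m$ with $m$ odd are poles of $M_\theta$ alone. In general, one takes a component with the largest $\sigma^2$ and a suitable prime $m$.

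## 4 Summary and discussion

An approach through infinite normal mixtures faces two tasks. It must first recover an infinite mixing measure from the density. It must then divide that measure among the GSN components, whose atoms $(n\mu_j,n\sigma_j^2)$ may coincide for infinitely many $n$, as they do in the example above. Formula (1) avoids both tasks, because each component becomes a single term of a finite sum. After that, the only analytic fact needed is that an entire function vanishing on a real interval vanishes everywhere. Components with equal variances, equal means or equal values of $p$ need no separate treatment, and Theorem 1 needs no separate argument.

The version of Redivo et al. (2020) available to me does not include its appendix. The comparison with their proof therefore rests on the description in their Section 4.2, and concerns the tools required rather than the number of lines.

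## Appendix: Proofs

### A.1 Proofs of Theorems 1 and 2

**Lemma 1.** *Let $P\ne Q$ be real quadratic polynomials with leading coefficients $\alpha$ and $\beta$, where $\alpha\ge\beta>0$. For each prime $m$, choose $s_m\in\mathbb C$ with $P(s_m)=2\pi i m$. Then $Q(s_m)\in2\pi i\mathbb Z$ for at most one prime $m$.*

*Proof.* Write $s_m=x_m+iy_m$. Since $P(x+iy)=P(x)-\alpha y^2+iyP'(x)$, we have $P(x_m)=\alpha y_m^2$ and $y_mP'(x_m)=2\pi m$. Therefore

$$
P(x_m)P'(x_m)^2=4\pi^2\alpha m^2,
$$

so different primes $m$ give different real parts $x_m$.

Write $Q(s)=rP(s)+as+b$, where $r=\beta/\alpha\in(0,1]$ and $a,b\in\mathbb R$. Suppose that $Q(s_m)$ and $Q(s_n)$ lie in $2\pi i\mathbb Z$ for two primes $m\ne n$. Taking real parts gives $ax_m+b=ax_n+b=0$, so $a=b=0$. Taking imaginary parts then shows that $rm$ and $rn$ are integers. As $m$ and $n$ are coprime, $r$ is an integer. Thus $r=1$ and $Q=P$, a contradiction. $\square$

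**Proposition 1.** *If $\theta_1,\ldots,\theta_k\in\Theta$ are distinct and $\sum_jc_jf_{\theta_j}=0$ almost everywhere, with $c_j\in\mathbb R$, then every $c_j$ is zero.*

*Proof.* Suppose not. Discard the terms with $c_j=0$, and relabel so that $\sigma_1^2\ge\sigma_j^2$ for all $j$. Put $D_j(s)=e^{-P_{\theta_j}(s)}-1$, which vanishes exactly when $P_{\theta_j}(s)\in2\pi i\mathbb Z$. Integrating the relation against $e^{sx}$, using (1), and multiplying by $D_1\cdots D_k$ gives

$$
\sum_{j=1}^k\frac{c_jp_j}{1-p_j}\prod_{l\ne j}D_l(s)=0 \tag{3}
$$

for real $s$ near $0$. The left side is entire, so (3) holds for all $s\in\mathbb C$.

For each prime $m$, let $s_m$ be a root of the quadratic equation $P_{\theta_1}(s)=2\pi i m$. Then $D_1(s_m)=0$ for every $m$. By Lemma 1, each of $D_2,\ldots,D_k$ vanishes at $s_m$ for at most one $m$, so there is a prime $m$ for which none of them does. At this point $s_m$, the first term of (3) is nonzero, while every other term contains the factor $D_1(s_m)=0$. This contradicts (3). $\square$

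*Proof of Theorems 1 and 2.* Suppose that two finite mixtures, with mixing measures $G$ and $G'$, have the same density. Let $\theta_1,\ldots,\theta_k$ be the distinct parameters occurring in either mixture. Proposition 1, with $c_j=G(\{\theta_j\})-G'(\{\theta_j\})$, gives $G=G'$. This proves Theorem 2, and Theorem 1 is the case in which each mixture has one component. $\square$

### A.2 Proof of Theorem 3

As above, it suffices to rule out a relation $\sum_{j=1}^kc_jf_j=0$ in which $k\ge1$, every $c_j$ is nonzero, and the $f_j\in\mathcal F_d$ have distinct parameters $(p_j,\boldsymbol\mu_j,\boldsymbol\Sigma_j)$.

We first reduce to $d=1$ by the standard projection argument (Yakowitz and Spragins, 1968; Fraiman et al., 2024). Whenever $(\boldsymbol\mu_j,\boldsymbol\Sigma_j)\ne(\boldsymbol\mu_l,\boldsymbol\Sigma_l)$, the expression

$$
\big(\boldsymbol u^T(\boldsymbol\mu_j-\boldsymbol\mu_l)\big)^2+\big(\boldsymbol u^T(\boldsymbol\Sigma_j-\boldsymbol\Sigma_l)\boldsymbol u\big)^2
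$$

is a nonzero polynomial in $\boldsymbol u$, because the matrices are symmetric. Choose $\boldsymbol u\ne\boldsymbol 0$ at which none of these finitely many polynomials vanishes. The triples $(p_j,\boldsymbol u^T\boldsymbol\mu_j,\boldsymbol u^T\boldsymbol\Sigma_j\boldsymbol u)$ are then distinct. By (2), the image of the relation under $\boldsymbol x\mapsto\boldsymbol u^T\boldsymbol x$ is a relation of the same kind in $\mathcal F_1$.

Now let $d=1$. The components with $p_j=1$ contribute the entire function

$$
H(s)=\sum_{j:\,p_j=1}c_j\exp\left(\mu_js+\tfrac12\sigma_j^2s^2\right)
$$

to the relation between moment generating functions.

Suppose that some $p_j<1$, and repeat the proof of Proposition 1 for the components with $p_j<1$. The only change is that the left side of (3) acquires the term $H(s)\prod_{l:\,p_l<1}D_l(s)$. This term is entire and contains the factor $D_1$, so the same contradiction follows.

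Otherwise every $p_j=1$, and $H(s)=0$ for all real $s$. Following Teicher (1963), take the index $j$ for which $(\sigma_j^2,\mu_j)$ is lexicographically largest. Dividing $H(s)$ by $\exp(\mu_js+\frac12\sigma_j^2s^2)$ and letting $s\to+\infty$ gives $c_j=0$, again a contradiction. $\square$
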